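# THE COST OF GROUPING CONSTRAINTS IN THE SUCCESSIVE PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

In the successive projection method several constraints may be merged into one set and treated by a single exact projection. We determine how much this can slow the method down. For affine constraints and any proper grouping, the worst ratio of mean sweep counts, in the limit of slow convergence, is four divided by the first positive eigenvalue of a cycle weighted by the group sizes. It is approached already in $R^3$. No grouping is worse than the merger of just two of the $m$ constraints, which can multiply the count by $1/\sin^2(\pi/m)$. For linear equations the parallel scheme with $r$ colours loses at most the factor $1/\sin^2(\pi/r)$ in the same limit, and this too is sharp. With one inequality constraint the loss can be infinite.

*Key words:* Successive projection, block Gauss–Seidel method, Kaczmarz method, worst-case analysis.

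## 1. Introduction

Let $C_1,\dots,C_m$ be closed convex sets in $R^n$ whose intersection $C$ is neither empty nor $R^n$, and let $Q$ be symmetric and positive definite. The method of Han [8], found independently by Boyle and Dykstra [5], solves

$$\text{(P)}\qquad \min\ \tfrac12\langle x-d,Q(x-d)\rangle\quad\text{s.t.}\quad x\in C$$

by sweeping through the sets and projecting onto one at a time. In [8, Section 5] Han points out that a set may contain many constraints and that this choice affects performance. He also proposes a particular grouping for parallel computation. He does not compare the resulting methods quantitatively.

One might expect that solving larger subproblems exactly can do little harm. We show that it can do a great deal, and we find the exact amount for affine sets. Speed is measured by a mean sweep count $\tau$, the sum over all sweeps of the worst relative error. Suppose that $m$ affine constraints are collected into $r$ groups of sizes $b_1,\dots,b_r$, with $2\le r<m$. As $\tau\to\infty$, the largest factor by which the grouping can increase $\tau$ tends to

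$$\Lambda(b):=\max\left\{\frac{4\sum_j b_j\varphi_j^2}{\sum_j(\varphi_j-\varphi_{j-1})^2}\ :\ 0\ne\varphi\in R^r,\ \sum_j b_j\varphi_j=0\right\},\qquad \varphi_0:=\varphi_r. \tag{1.1}$$

For groups of equal size $b$ this is $b/\sin^2(\pi/r)$. For a single merged pair it is $1/\sin^2(\pi/m)\approx m^2/\pi^2$. The extremal examples consist of nearly parallel planes in $R^3$, and they show the same loss in the asymptotic rate of convergence. The upper bounds concern $\tau$ and are not comparisons of spectral radii.

For linear equations the method is that of Kaczmarz, and its dual form is the Gauss–Seidel method. For Stieltjes matrices it is classical that larger blocks never worsen the asymptotic rate [14]. Orderings and colourings are compared under sign or stencil assumptions in [13, 1]. Without such assumptions there are worst-case estimates for a single cyclic method [2, 6, 11, 15], and estimates for a randomized block method that depend on the norms of the blocks [10]. Two works are closest to ours. Feshchenko [6] bounds the norm of one sweep by means of the first eigenvalue of a path, and we use a similar argument on a weighted cycle. Sun and Ye [12] find a gap of order $m^2$ between cyclic and randomized coordinate descent. We know of no earlier determination of the loss caused by grouping.

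Section 2 describes the method and gives two estimates. The upper bound is proved in Section 3 and its sharpness in Section 4. Section 5 treats independent constraints, inequality constraints and parallel computation.

After the substitution $x\mapsto Q^{1/2}x$ we may take $Q=I$. Norms are Euclidean, and $P_i$ is the projector onto $C_i$. We write $\alpha\sim\beta$ when $\alpha/\beta\to1$. For a complex vector $c$, the symbols $c^T$ and $c^*$ denote its transpose and its conjugate transpose.

## 2. The method

A *grouping* is an ordered partition $S=(S_1,\dots,S_r)$ of $\{1,\dots,m\}$ with $r\ge2$. The groups need not consist of consecutive indices. Put $b_j=|S_j|$ and $B_j=\bigcap_{i\in S_j}C_i$.

**The method.** Start with $x=d$ and $y_1=\dots=y_r=0$. In each sweep, for $j=1,\dots,r$, compute

$$z:=x+y_j,\qquad x:=P_{B_j}(z),\qquad y_j:=z-x .$$

Let $x^{(k)}$ be the value of $x$ after $k$ sweeps and let $\bar x$ solve (P). The *mean sweep count* is

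$$\tau_S:=\sum_{k=0}^\infty\ \sup_{d\notin C}\frac{\|x^{(k)}-\bar x\|}{\|d-\bar x\|}.$$

We drop the subscript $S$ for the ungrouped method, in which $S_j=\{j\}$.

Except in Section 5(2) the sets $C_i$ are affine, and by a translation we take them to be subspaces. Then $y_j\perp B_j$, so $y_j$ has no effect on the next projection onto $B_j$. Hence $x^{(k)}-\bar x=E_S^k(d-\bar x)$, where $E_S$ is the restriction of $P_{B_r}\cdots P_{B_1}$ to $X:=C^\perp$. Therefore

$$\tau_S=\sum_{k\ge0}\|E_S^k\|.$$

This is the number of sweeps needed to guarantee a given relative error, averaged over all tolerances in $(0,1)$.

For $x\in X$ put $x_0=x$ and $x_j=P_{B_j}x_{j-1}$. By Pythagoras' theorem,

$$\ell(x):=\|x\|^2-\|E_Sx\|^2=\sum_{j=1}^r\|x_j-x_{j-1}\|^2. \tag{2.1}$$

In particular $\|E_S\|<1$. If $\rho_S$ is the spectral radius of $E_S$, then for every $N\ge1$,

$$\frac1{1-\rho_S}\le\tau_S\le\frac N{1-\|E_S^N\|}. \tag{2.2}$$

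Let $\lambda>0$ be the least eigenvalue of $\sum_{i=1}^m(I-P_i)$ on $X$. It limits the speed of the ungrouped method.

**Lemma 2.1.** $1+1/\lambda\le2\|(I-E)^{-1}\|\le2\tau$.

**Proof.** Let $v\in X$ be a unit eigenvector for $\lambda$, and perform an ungrouped sweep from $x=(I-E)^{-1}v$. Its steps $x_{i-1}-x_i$ lie in $C_i^\perp$ and add up to $v$. Thus

$$1=\sum_i\langle x_{i-1}-x_i,(I-P_i)v\rangle\le(\lambda\,\ell(x))^{1/2}.$$

Also $\ell(x)=\|x\|^2-\|x-v\|^2=2\langle x,v\rangle-1$. This gives the first inequality. The second follows from the Neumann series. □

The next lemma shows that late sweeps are almost closed polygons. The order $1/k$ is known [3], but we need the factor involving the decrease of the norm.

**Lemma 2.2.** *For $x\in X$ and $k\ge1$,*

$$\|E_S^k(I-E_S)x\|\le\frac rk\left(\|x\|^2-\|E_S^kx\|^2\right)^{1/2}.$$

**Proof.** Let $u\in X$, and let $u_j$ be the points of a sweep from $u$. Since $u_j\in B_j$ and $\|u-u_j\|^2\le r\ell(u)$, we have

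$$\langle(I-E_S)x,u\rangle=\sum_j\langle x_{j-1}-x_j,u-u_j\rangle\le r\,(\ell(x)\ell(u))^{1/2}.$$

Put $v_h=\|E_S^h(I-E_S)x\|$ and $\ell_h=\ell(E_S^hx)$. Applying the inequality to $E_S^hx$ and $u=E_S^h(I-E_S)x$ gives

$$v_h^4\le r^2\ell_h(v_h^2-v_{h+1}^2).$$

We may assume $v_k>0$. Since $v_h$ is nonincreasing, for $h<k$ we get

$$v_{h+1}^{-2}-v_h^{-2}\ge (v_h^2-v_{h+1}^2)/v_h^4\ge1/(r^2\ell_h).$$

Summation and the Cauchy–Schwarz inequality yield $v_k^{-2}\ge k^2/(r^2\sum_{h<k}\ell_h)$, which is the assertion. □

## 3. An upper bound

Formula (1.1) defines $\Lambda(w)$ for any positive weights $w_1,\dots,w_r$. The number $4/\Lambda(w)$ is the first positive eigenvalue of the Laplacian of an $r$-cycle with masses $w_j$.

**Lemma 3.1.** *The following statements hold:*

(a) $\Lambda(b,\dots,b)=b/\sin^2(\pi/r)$.

(b) $\Lambda(b_1,b_2)=2b_1b_2/(b_1+b_2)$.

(c) *If $b_1,\dots,b_r$ are positive integers with sum $m\ge3$, then $\Lambda(b)\le1/\sin^2(\pi/m)$. Equality holds if one of them is $2$ and the others are $1$.*

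**Proof.** The Laplacian of the $r$-cycle has eigenvalues $4\sin^2(\pi h/r)$, $0\le h<r$, which gives (a). In (b) the vector $\varphi$ is a multiple of $(b_2,-b_1)$.

For (c), repeat each $\varphi_j$ consecutively $b_j$ times. This gives a vector on the $m$-cycle with unit masses and the same quotient, so the inequality follows from (a). The extremal vector $\cos(\pi(2i-1)/m)$, $1\le i\le m$, has equal values at the neighbouring indices $m$ and $1$. This proves the equality. □

**Theorem 3.2.** *Let the $C_i$ be affine and let $S$ be any grouping. Let $w_j$ be positive numbers with $w_j\ge\|\sum_{i\in S_j}(I-P_i)\|$, for example $w_j=b_j$. Then for $0<\delta\le1$,*

$$\tau_S\le(1+\delta)^3\Lambda(w)\,\tau+8r^2/\delta^3 .$$

**Proof.** Write $\Lambda=\Lambda(w)$ and $W=\sum_j w_j$. Some $C_i$ is a proper subspace, so $W\ge1$. For a grouped sweep $x_0,\dots,x_r$ in $X$, put

$$z=W^{-1}\sum_{j=1}^r w_jx_j,\qquad V=\sum_{j=1}^r w_j\|x_j-z\|^2 .$$

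Since $x_j\in C_i$ for $i\in S_j$,

$$\lambda\|z\|^2\le\sum_j\sum_{i\in S_j}\|(I-P_i)(z-x_j)\|^2\le V.$$

The norms $\|x_j\|$ are nonincreasing. Hence, by Lemma 2.1,

$$\|x_r\|^2\le W^{-1}\sum_jw_j\|x_j\|^2=\|z\|^2+V/W\le2\tau V.$$

Now apply (1.1) to each coordinate of the vectors $x_j-z$. The edges of the closed polygon $x_1,\dots,x_r$ are the steps of the sweep, except that $x_1-x_0$ is replaced by $(x_1-x_0)+(x_0-x_r)$. Therefore

$$V\le\tfrac14\Lambda\left(\ell(x_0)^{1/2}+\|x_0-x_r\|\right)^2.$$

Taking $x_0=E_S^kx$ and using the notation in the proof of Lemma 2.2, we obtain

$$\|E_S^{k+1}x\|\le(\Lambda\tau/2)^{1/2}\left(\ell_k^{1/2}+v_k\right). \tag{3.1}$$

Let $N_0=\lceil r^2/\delta^2\rceil+1$ and $N=\lceil(1+1/\delta)N_0\rceil$. Then $N\le(1+\delta)(N-N_0)$ and $N\le(2r^2+5)/\delta^3\le4r^2/\delta^3$. Choose a unit vector $x$ with $\|E_S^Nx\|=\theta:=\|E_S^N\|$. We have $\sum_{k<N}\ell_k=1-\theta^2$, and Lemma 2.2 gives

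$$\sum_{k=N_0}^{N-1}v_k^2\le\frac{r^2(1-\theta^2)}{N_0-1}\le\delta^2(1-\theta^2).$$

By Minkowski's inequality, (3.1) for $N_0\le k<N$ implies

$$(N-N_0)\,\theta^2\le\tfrac12\Lambda\tau(1+\delta)^2(1-\theta^2).$$

It now follows from (2.2) that

$$\tau_S\le\frac{2N}{1-\theta^2}=2N+\frac{2N\theta^2}{1-\theta^2}\le\frac{8r^2}{\delta^3}+(1+\delta)^3\Lambda\tau. \qquad\square$$

## 4. Sharpness

Our examples are small perturbations of problems with a larger feasible set. We first record how to compute their sweep counts.

**Lemma 4.1.** *Let real matrices $E(\varepsilon)$ tend, as $\varepsilon\downarrow0$, to a product $E(0)$ of orthogonal projectors with fixed space $Z\ne\{0\}$. Let $Z(\varepsilon)$ be the invariant subspace of $E(\varepsilon)$ for the eigenvalues that tend to $1$. Suppose that, uniformly for $x\in Z(\varepsilon)$,*

$$\|E(\varepsilon)x\|=(1-\gamma+o(\gamma))\|x\|,$$

*where $0<\gamma=\gamma(\varepsilon)\to0$. Then $\sum_k\|E(\varepsilon)^k\|\sim1/\gamma$, and the spectral radius of $E(\varepsilon)$ is $1-\gamma+o(\gamma)$.*

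**Proof.** The matrix $E(0)$ is the identity on $Z$ and has norm less than one on the invariant subspace $Z^\perp$. By the contour integral formula for spectral projectors [9, Chapter II], the spectral projector $\Pi(\varepsilon)$ onto $Z(\varepsilon)$ tends to the orthogonal projector onto $Z$. The same formula gives $\|E(\varepsilon)^k(I-\Pi(\varepsilon))\|\le K\theta^k$, with $K$ and $\theta<1$ independent of small $\varepsilon$.

The norm of $E(\varepsilon)^k\Pi(\varepsilon)$ lies between $(1-\gamma-o(\gamma))^k$ and $\|\Pi(\varepsilon)\|(1-\gamma+o(\gamma))^k$, where the terms $o(\gamma)$ do not depend on $k$. Since $\|\Pi(\varepsilon)\|\to1$, both conclusions follow. □

Let $A_1,\dots,A_r$ be points or lines in $R^2$ whose direction spaces have only $0$ in common. The composition of their projectors is a strict contraction. Its fixed point generates a closed polygon $\xi^0,\xi^1,\dots,\xi^r=\xi^0$ with $\xi^j=P_{A_j}\xi^{j-1}$. We call

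$$\mathcal E=\sum_j\|\xi^j-\xi^{j-1}\|^2$$

the *energy* of the list. The *lift* of $A_j$ is the subspace of $R^3$ spanned by $\{(\varepsilon\xi,1):\xi\in A_j\}$.

**Lemma 4.2.** *If $\mathcal E>0$, then for small $\varepsilon>0$ the lifts meet only in $0$, and the method applied to them satisfies*

$$\tau\sim\frac1{1-\rho}\sim\frac2{\varepsilon^2\mathcal E}.$$

**Proof.** Let $p_j$ be the point of $A_j$ nearest the origin. The lift is the orthogonal sum of the direction space of $A_j$ and the line through $(\varepsilon p_j,1)$. Its projector is therefore analytic in $\varepsilon$, and for bounded $\xi$ it maps $(\varepsilon\xi,1)$ to $(\varepsilon P_{A_j}\xi,1)+O(\varepsilon^2)$.

At $\varepsilon=0$ the product of these projectors has the simple eigenvalue $1$ with eigenvector $(0,0,1)$. This continues analytically to a real eigenvalue $\zeta(\varepsilon)$ with eigenvector $(\varepsilon\xi(\varepsilon),1)$. The terms of first order in the eigenvalue equation show that $\xi(0)=\xi^0$. Then (2.1) gives $1-\zeta^2=\varepsilon^2\mathcal E+O(\varepsilon^3)$.

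Lemma 4.1 now applies with $\gamma=\varepsilon^2\mathcal E/2$. In particular the spectral radius on $R^3$ is less than one, so the lifts have no common nonzero vector. □

Thus a large polygon means fast convergence. In the construction below, the ungrouped polygon settles far from the horizontal axis, where the lines have spread apart. One merged pair is enough to hold the grouped polygon near that axis.

**Theorem 4.3.** *Let $S$ be any grouping with $2\le r<m$. There is a sequence of problems, each given by $m$ planes in $R^3$, along which*

$$\tau\to\infty,\qquad\frac{\tau_S}{\tau}\to\Lambda(b),\qquad\frac{\log\rho}{\log\rho_S}\to\Lambda(b).$$

*Consequently, with the supremum taken over all affine problems in all dimensions,*

$$\lim_{T\to\infty}\ \sup\{\tau_S/\tau:\ \tau\ge T\}=\Lambda(b).$$

**Proof.** Let $\varphi$ attain the maximum in (1.1), and put $f_i=\varphi_j$ for $i\in S_j$. Then $\sum_i f_i=0$ and $\|f\|^2=\sum_j b_j\varphi_j^2$. Since $r<m$, some group contains two indices $p\ne q$. For $\eta>0$ and $t\in R^m$ with $t_p\ne t_q$, consider the lines

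$$L_i=\{\xi\in R^2:\ \xi_1=f_i+\eta t_i\xi_2\}$$

and their lifts

$$C_i=\{x\in R^3:\ x_1=\eta t_ix_2+\varepsilon f_ix_3\}.$$

*The grouped energy.* The set $A_j=\bigcap_{i\in S_j}L_i$ is a line through $(\varphi_j,0)$ if $t$ is constant on $S_j$. Otherwise it is the point $(\varphi_j,0)$. In both cases $B_j$ is its lift.

The group containing $p$ and $q$ gives a point, which is then a vertex of the grouped polygon. As $\eta\to0$, each line $A_j$ tends to the vertical line through $(\varphi_j,0)$. Following the polygon from the known vertex, we see that its $j$th vertex tends to $(\varphi_j,0)$ for every $j$. Thus

$$\mathcal E_S\to\sum_j(\varphi_j-\varphi_{j-1})^2>0. \tag{4.1}$$

*The ungrouped energy.* The steps of the ungrouped polygon have the form $\xi^i-\xi^{i-1}=s_i(1,-\eta t_i)$. With $u=\eta\xi_2^0$, the condition $\xi^i\in L_i$ reads

$$\xi_1^i=f_i+ut_i-\eta^2t_i\sum_{l\le i}t_ls_l .$$

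Let $(\nabla v)_i=v_i-v_{i-1}$, where $v_0=v_m$. Because the polygon is closed,

$$s=\nabla(f+ut)-\eta^2Gs,\qquad\langle t,s\rangle=0,$$

with a matrix $G$ depending only on $t$. This square linear system in $(s,u)$ is nonsingular at $\eta=0$, since $\langle t,\nabla t\rangle=\frac12\|\nabla t\|^2>0$. Hence, as $\eta\to0$,

$$\mathcal E\to\|s(t)\|^2,\qquad s(t):=\nabla f-\frac{\langle t,\nabla f\rangle}{\langle t,\nabla t\rangle}\nabla t. \tag{4.2}$$

*The choice of $t$.* Put $F_i=f_1+\dots+f_i$, so that $F_0=F_m=0$, and let $t^0_i=F_i+F_{i-1}$. Then

$$\nabla(f+t^0)=2f,\qquad\langle t^0,f\rangle=\sum_i(F_i^2-F_{i-1}^2)=0 .$$

Take $t=t^0+\delta(e_p-e_q)$, where $e_p$ and $e_q$ are coordinate vectors. Then $t_p\neq t_q$ for small $\delta>0$, and $\langle t,f\rangle=0$ because $f_p=f_q$.

If $t^0$ is not constant, then $s(t^0)=2f$, and so $s(t)\to2f$ as $\delta\to0$. If $t^0$ is constant, then $\nabla f=2f$, and $s(t)=2f$ for every $\delta>0$.

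By (4.1) and (4.2), choosing first $\delta$ and then $\eta$ small brings $\mathcal E/\mathcal E_S$ arbitrarily close to

$$4\|f\|^2\Big/\sum_j(\varphi_j-\varphi_{j-1})^2=\Lambda(b).$$

By Lemma 4.2, as $\varepsilon\to0$ both $\tau_S/\tau$ and $\log\rho/\log\rho_S$ tend to $\mathcal E/\mathcal E_S$, while $\tau\to\infty$. This proves the first statement. The second follows from the first and Theorem 3.2. □

For example, the planes

$$x_1=\eta x_2+\varepsilon x_3,\qquad x_1=3\eta x_2+\varepsilon x_3,\qquad x_1=2\eta x_2-2\varepsilon x_3$$

give the limiting factor $4/3$ when the first two are merged. Lemma 3.1(c) gives the general statement.

**Corollary 4.4.** *For $m\ge3$ affine constraints, the largest limiting factor over all groupings is $1/\sin^2(\pi/m)$. It is the factor of every grouping that merges exactly two constraints.*

## 5. Applications

### (1) Independent constraints

Let the $C_i$ be hyperplanes whose normals are the rows of a matrix $A$, and put $H=AA^T$. Form $M_S$ from $H$ by deleting the entry $(i,l)$ whenever the group of $l$ comes after the group of $i$. If the diagonal blocks of $H$ are nonsingular, a sweep maps $x$ to $x-A^Tu$, where $M_Su=Ax$.

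Suppose now that the normals are linearly independent, as in [8, Theorem 4.10]. Identifying $R^m$ with $X$ through the isometry $A^TH^{-1/2}$, we have

$$E_S=I-H^{1/2}M_S^{-1}H^{1/2},\qquad(I-E_S)^{-1}=H^{-1/2}M_SH^{-1/2}. \tag{5.1}$$

So we are comparing the block and point Gauss–Seidel methods for an arbitrary positive definite matrix $H$, with errors measured in the energy norm. The next lemma reduces such a method to its slow modes, an idea that goes back at least to Garabedian [7]. Write $\psi(q)=|q|^2/\operatorname{Re}q$.

**Lemma 5.1.** *Let $H_0$ be positive semidefinite, with null space spanned by the real and imaginary parts of a vector $c\ne0$. Let $M_0$ be the matrix $M_S$ formed from $H_0$, and let $D_0$ be its block diagonal part. Assume that $D_0$ is nonsingular and $c^Tc=c^TD_0c=0$. Put $q_S=c^*M_0c$. Then, for $H=H_0+\varepsilon I$ and $\varepsilon\downarrow0$,*

$$\tau_S\sim\frac1{1-\rho_S}\sim\frac{\psi(q_S)}{\varepsilon\,c^*c}.$$

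**Proof.** From $M_0+M_0^T=H_0+D_0$ we get $c^TM_0c=0$ and $\operatorname{Re}q_S=\frac12c^*D_0c>0$. Let $\Pi$ be the orthogonal projector onto the null space $Z$ of $H_0$. Since $\varepsilon^{1/2}H^{-1/2}\to\Pi$, formula (5.1) gives

$$\varepsilon(I-E_S)^{-1}\to\Pi M_0\Pi .$$

In the orthogonal basis $c,\bar c$, the restriction of this limit to $Z$ is diagonal, with entries $q_S/c^*c$ and its conjugate. It is thus a nonzero multiple of a rotation of $Z$.

Since $M_0$ is nonsingular, $E_S$ tends to the sweep operator on $R^m$ for the rows of $H_0^{1/2}$, whose fixed space is $Z$. On the invariant subspace $Z(\varepsilon)$, which tends to $Z$, we therefore have

$$\|E_Sx\|=\bigl(1-\varepsilon\operatorname{Re}(c^*c/q_S)+o(\varepsilon)\bigr)\|x\|.$$

The result follows from Lemma 4.1. □

We shall use the elementary identity

$$\sum_{1\le l\le j\le p}\bar\omega^{\,j}\omega^l=\frac p2\left(1\pm\mathrm i\cot\frac\pi p\right),\qquad\omega=e^{\mp2\pi\mathrm i/p},\quad p\ge2. \tag{5.2}$$

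**Theorem 5.2.** *Let the normals be linearly independent, and let the groups be intervals taken in their natural order.*

(a) *Always $\tau_S\le8r(\max_jb_j)\,\tau$.*

(b) *For $r\ge3$ groups of equal size $b\ge2$, there are problems with $\tau_S>m\tau/27$. Hence the worst factor is of exact order $m$.*

(c) *If $m=2b\ge6$ and the only merger is that of the last $b$ constraints, there are problems with $\tau_S>m^2\tau/(8\pi^2)$.*

*In* (b) *and* (c), *$\tau$ can be arbitrarily large, and the ratio $\log\rho/\log\rho_S$ exceeds the same factor.*

**Proof.** (a) Take the normals to have length one. Then $\lambda$ is the least eigenvalue of $H$. Each row and column of $M_S-M$ has at most $\max b_j-1$ nonzero entries, all of modulus at most one. So (5.1) and Lemma 2.1 give

$$\beta:=\|(I-E_S)^{-1}\|\le\tau+(\max b_j-1)/\lambda\le(2\max b_j-1)\tau.$$

By Lemma 2.2, $\|E_S^N\|\le r\beta/N\le\frac12$ for $N=\lceil2r\beta\rceil$. Now (2.2) gives $\tau_S\le4r\beta+2$, which implies (a).

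For (b) and (c) we choose a vector $c$ with $\sum_i c_i=0$ and $c^Tc=0$, and put

$$H_0=J+\delta(I-\Pi),\qquad\Pi=(cc^*+\bar cc^T)/c^*c .$$

Here $J$ is the matrix of ones, whose perturbations also underlie the example in [12]. For $\delta>0$ the null space of $H_0$ is the range of $\Pi$. We apply Lemma 5.1 to both methods and then let $\delta\to0$. The limiting ratio is $\psi(q_S)/\psi(q)$, with $q_S$ and $q$ computed from $J$.

(b) Give the $l$th index of the $j$th group the entry

$$c_{j,l}=\omega^j(\kappa+p_l),\qquad\omega=e^{-2\pi\mathrm i/r},\quad p_l=\mathrm i\,e^{\pi\mathrm i(2l-b-1)/b},$$

where $\kappa>0$. Note that $\sum_l p_l=0$. The $r$ diagonal blocks of $H_0$ are equal and $\sum_j\omega^{2j}=0$. Hence $c^Tc=c^TD_0c=0$ for both methods.

If a null vector $\operatorname{Re}(\alpha c)$ is supported in one group, then summing over each of the other groups gives $\operatorname{Re}(\alpha\omega^j)=0$ for two cyclically consecutive $j$. This forces $\alpha=0$, so $D_0$ is nonsingular.

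The sum of $c$ over group $j$ is $b\kappa\omega^j$. Within a group,

$$\operatorname{Im}\sum_{h<l}(\kappa+\bar p_l)(\kappa+p_h)=\kappa\sum_l(b+1-2l)\operatorname{Im}p_l-\frac b2\cot\frac\pi b .$$

The sum on the right vanishes because $\operatorname{Im}p_l$ is unchanged by $l\mapsto b+1-l$. Thus (5.2) gives

$$q_S=\tfrac12rb^2\kappa^2\left(1+\mathrm i\cot\frac\pi r\right),\qquad q=\tfrac12rb\left(1+\kappa^2+\mathrm i\,b\kappa^2\cot\frac\pi r-\mathrm i\cot\frac\pi b\right).$$

Since $b\cot(\pi/r)>1$, we can choose $\kappa$ so that

$$\theta:=\frac{\kappa^2}{1+\kappa^2}=\frac{1+\cot(\pi/b)}{b\cot(\pi/r)+\cot(\pi/b)}.$$

Then $\operatorname{Im}q=\operatorname{Re}q$. The inequalities $1/x-1\le\cot x\le1/x$ on $(0,\pi/2]$ give $\theta\ge1/(r+1)$. Therefore

$$\frac{\psi(q_S)}{\psi(q)}=\frac{b\theta}{2\sin^2(\pi/r)}\ge\frac{br^2}{2\pi^2(r+1)}\ge\frac{3m}{8\pi^2}>\frac m{27}.$$

(c) Take $c=(\omega,\dots,\omega^b,\bar\omega,\dots,\bar\omega^{\,b})$ with $\omega=e^{-2\pi\mathrm i/b}$. The diagonal of $H_0$ is constant, and in each half of $c$ both the entries and their squares add up to zero. Hence $c^Tc=c^TD_0c=0$ for both methods. No nonzero null vector vanishes on the first half, so $D_0$ is nonsingular.

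By (5.2), $q=b$ and $q_S=\frac b2(1+\mathrm i\cot(\pi/b))$. The limiting ratio is $1/(2\sin^2(\pi/b))$, which exceeds $m^2/(8\pi^2)$. □

### (2) Inequality constraints

Theorem 3.2 does not extend to the quadratic programs with inequality constraints in [8, Section 5]. The reason is that a merger can cause the stalling phenomenon studied in [4].

**Proposition 5.3.** *Consider in $R^3$ the five constraints*

$$x_1=0,\quad x_3=0,\quad x_1+x_2+x_3=0,\quad x_1-2x_2+x_3=0,\quad x_1-x_3\le2 .$$

*The ungrouped method solves* (P) *in one sweep for every $d$, so $\tau=1$. If the second and third constraints are merged, the worst relative error after $k\ge1$ sweeps is at least $\sqrt2/(4k)$, so $\tau_S=\infty$.*

**Proof.** Here $C=\{0\}$. The first two projections take any point to the $x_2$-axis. The third takes it to a multiple of $(1,-2,1)$, and the fourth takes it to $0$. The inequality is never active, and all later iterates are $0$.

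The merged set is the line through $(1,-1,0)$. Put $p=(1,0,-1)$ and $d=(0,-4k,0)$. In the first grouped sweep, the three affine projections give $d$, $(2k,-2k,0)$ and $kp$. The last step returns $x=p$ and stores the correction $(k-1)p$.

The affine projections map $p$ to $0$. So, as long as the stored correction is nonzero, each further sweep returns $p$ and reduces that correction by $p$. Hence $x^{(k)}=p$, while $\|d\|=4k$. □

### (3) Parallel computation

In the parallel scheme of [8, Section 5], $Q$ is diagonal and constraints in the same group have no variable in common. We call such a grouping a *colouring*. Han's example is a *chain*, in which constraint $i$ involves only $x_i,x_{i+1},x_{i+2}$ and the three colours are the residue classes modulo $3$. For linear equations the price of this parallelism depends only on the number of colours.

**Theorem 5.4.** *Let the $C_i$ be hyperplanes and let $S$ be a colouring with $r\ge2$ colours. Let $\tau$ belong to the ungrouped method, run in any fixed order. Then for $0<\delta\le1$,*

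$$\tau_S\le\frac{(1+\delta)^3}{\sin^2(\pi/r)}\,\tau+\frac{8r^2}{\delta^3}.$$

*The limiting factor $1/\sin^2(\pi/r)$ is best possible for every $r$, even for independent normals. For $r=3$ its value $4/3$ is best possible among chains of any given length $m\ge4$.*

**Proof.** Normals of one colour are orthogonal, so $\sum_{i\in S_j}(I-P_i)$ is a projector. After renumbering the constraints in the given order, the inequality is Theorem 3.2 with $w_j=1$. For $r=2$ the factor is one, and two nearly parallel hyperplanes show that it is sharp.

Let $r\ge3$ and $\omega=e^{-2\pi\mathrm i/r}$. Use the indices $(j,l)$ with $1\le j\le r$ and $l=1,2$, where $j$ is the colour. Let $\Pi$ project $R^r$ onto the span of the real and imaginary parts of $(\omega^j)$. For a map $\sigma:\{1,\dots,r\}\to\{1,2\}$ define $V_\sigma e_j=e_{(j,\sigma(j))}$. For $\eta>0$ put

$$H_0=J\otimes I_2+\eta\sum_\sigma V_\sigma(I-\Pi)V_\sigma^T .$$

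The matrix $H_0+\varepsilon I$ is a sum of matrices $vv^T$ in which $v$ has at most one nonzero entry of each colour. Taking these vectors as the columns of $A$ makes $S$ a colouring.

If $H_0z=0$, then every $V_\sigma^Tz$ lies in the range of $\Pi$. That range contains no coordinate vector, so changing one value of $\sigma$ shows that $z_{j,1}=z_{j,2}$. Hence the null space is spanned by the real and imaginary parts of $c_{j,l}=\omega^j$. For both methods $D_0$ is a positive multiple of $I$, so Lemma 5.1 applies.

Run the ungrouped method in the order $(1,1),\dots,(r,1),(r,2),\dots,(1,2)$. As $\eta\to0$, identity (5.2) gives $q\to r$ and $q_S\to r(1+\mathrm i\cot(\pi/r))$. Therefore $\psi(q_S)/\psi(q)\to1/\sin^2(\pi/r)$.

For a chain of length four, let $H_0$ be the Gram matrix of

$$e_1,\qquad(e_1+e_2)/\sqrt2,\qquad(e_1+e_2)/\sqrt2,\qquad e_2,$$

and let $c=(1,\sqrt2\,\omega,\sqrt2\,\omega^2,1)$ with $\omega=e^{-2\pi\mathrm i/3}$. The hypotheses of Lemma 5.1 hold with $D_0=I$. The colouring $\{1,4\},\{2\},\{3\}$ has $q_S=3(1+\mathrm i/\sqrt3)$, and the order $1,2,4,3$ has $q=3$. The limiting ratio is $4/3$.

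Since $H_0+\varepsilon I$ is pentadiagonal, row $i$ of its Cholesky factor is supported in columns $i-2,i-1,i$. After a shift of the variables these rows form a chain. For $m>4$, append an identity block to $H_0$ and zeros to $c$. □
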